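# The Price of Local Validation: A Sharp Limit of Adaptive Distributed Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive distributed kernel ridge regression (AdaDKRR), each of $m$ machines selects one of several common global estimators on its own validation data, and the $m$ selections are averaged. With $N$ training samples in total and large enough machines, the method is known to attain the rate $N^{-2r/(2r+s)}$ under two restrictions on $m$. We determine how far this guarantee can be extended. One restriction can be removed. The other, without its logarithm, is necessary and sufficient: for machines of comparable size, the rate is attained if and only if $m=O(N^{s/(2r+s)})$, and beyond this threshold the error has exact order $m/N$. The lower bound needs no specially constructed problem. It holds for every kernel and every fixed nonzero target satisfying the standard assumptions, provided the noise is nondegenerate. For unequal machines, $m$ is replaced by an effective number that can be much smaller. For smooth targets, fine grids and many machines, the error is asymptotic to $\sigma^2m/(2\pi N)$, whatever the kernel and the target.

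## 1. Introduction

Organizations that cannot pool their records can still learn together. Each runs kernel ridge regression (KRR) on its own data, and the fits are averaged. With a well chosen regularization parameter, the average converges as fast as KRR on the pooled data (Zhang et al., 2015; Lin et al., 2017). That parameter is governed by the total sample size, so tuning each local fit separately does not find it.

Wang, Liu, Lin and Zhou (2023) proposed AdaDKRR to solve this difficulty. The machines exchange coefficients in a public basis, which gives each of them a global estimator for every parameter in a grid $\Lambda$. Each machine selects one by hold-out, and the selections are averaged. Let $r$ and $s$ be the usual regularity and capacity indices. Their main theorem gives the optimal rate $N^{-2r/(2r+s)}$ when every machine holds at least order $N^{1/(2r+s)}\log^4N$ samples and

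$$
m\lesssim\min\Big\{N^{\frac{2r+s-1}{4r+2s}}\log^{-4}N,\ \ N^{\frac{s}{2r+s}}\log^{-1}|\Lambda|\Big\}.\tag{1}
$$

If the best parameter is known in advance, the requirement on local sizes suffices by itself, and it admits $N^{(2r+s-1)/(2r+s)}\log^{-4}N$ machines. The gap leads to the following problem.

**Problem 1.** *How many machines can AdaDKRR use without losing the optimal rate, and what is its error when there are more?*

Our answer has three parts.

- *A lower bound for every problem.* Above the threshold $N^{s/(2r+s)}$, the error of AdaDKRR is at least of order $m/N$, the reciprocal of one local sample size. This holds for each fixed nondegenerate distribution. Further machines of the same size then bring no improvement in order.

- *A matching upper bound.* We remove the first restriction in (1) and the logarithm in the second. For unequal machines with data shares $w_j$, we also replace $m$ by $(\sum_j\sqrt{w_j})^2$.

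- *An exact constant.* For smooth targets we identify the limit of the rescaled error as a function. Its squared norm is $\sigma^2/(2\pi)$, where $\sigma^2$ is the noise variance.

Section 2 explains the approach and discusses related work. Section 3 recalls the algorithm, Section 4 states the results, and Section 5 illustrates them. Section 6 concludes. The proofs are in the Appendix.

## 2. Challenges, Our Approach, and Related Work

### 2.1 Challenges and road-map

We start with a heuristic. A machine with $n$ validation points cannot reliably rank estimators that lie within distance $n^{-1/2}$ of the target. A fixed fraction of the machines therefore selects a parameter whose bias has this size. Ridge regression shrinks every spectral coefficient towards zero, so these errors cannot cancel in the average.

Three difficulties arise in proving this. The selected parameter has no closed form. The candidates depend on random designs, a Nyström approximation and a truncation. Finally, the usual hold-out inequality loses a factor $\log|\Lambda|$, which hides the scale $n^{-1/2}$ at which the effect occurs.

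We write all candidates as the image, under one linear map, of a monotone family of commuting matrices applied to the outputs. This yields a maximal inequality with no logarithm, and hence the upper bound. We then tilt the validation law of one machine so that an over-regularized candidate is nearly correct. The same maximal inequality shows that the machine then over-regularizes. The tilt has bounded $\chi^2$-divergence, so the machine also does so with constant probability under the true law.

### 2.2 Related work

Shang and Cheng (2017) found a sharp limit on the number of machines for averaged smoothing splines. It concerns the averaging step itself. The limit found here is caused by parameter selection and occurs while the well tuned average is still optimal.

For parameter selection, Xu et al. (2019) studied distributed generalized cross-validation, and Mücke and Blanchard (2018) sketched a hold-out method. Lin (2024) replaced the hold-out step of AdaDKRR by a Lepskii rule and obtained the optimal rate under a requirement on local sizes alone. That result does not decide whether (1) reflects the hold-out algorithm or only its analysis.

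Szabó and van Zanten (2019) constructed particular signals on which a distributed marginal likelihood method fails. They later proved worst-case limits on adaptation under minimal communication (Szabó and van Zanten, 2020). Our lower bound concerns local hold-out specifically, but it applies to each individual problem, and it holds although every machine has received all the global estimators.

Maillard et al. (2021) proved oracle inequalities for averages of hold-out selections. These are upper bounds inherited from a single hold-out by convexity. We know of no earlier lower bound for AdaDKRR beyond the minimax rate.

Several ideas in our proofs are borrowed. That ordered smoothers can be tuned without a logarithmic loss goes back to Kneip (1994); see also Bellec and Yang (2020). Our treatment of the local approximation follows Rudi et al. (2015) and Wang et al. (2023). The change of measure is a standard two-point argument. The positive part of a Gaussian variable, which produces our constant, is the classical limit for a parameter on a boundary (Chernoff, 1954).

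## 3. Adaptive Distributed Kernel Ridge Regression

Let $K$ be a Mercer kernel on a compact space $\mathcal X$, with RKHS $(\mathcal H_K,\|\cdot\|_K)$, sections $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Machine $j$ holds a training set $D_j$ and a validation set $D_j'$, each of size $n_j$. Put

$$N=\sum_{j=1}^mn_j,\qquad w_j=n_j/N.$$

For a finite sample $S$, write $\langle f,g\rangle_S$ for the average of $fg$ over $S$, and $\|f\|_S^2=\langle f,f\rangle_S$. Let $\pi_M$ denote truncation to $[-M,M]$.

**Algorithm 1 (AdaDKRR with hold-out).** The inputs are a finite grid $\Lambda$, a number $\mu>0$, and a finite set of centers $\Xi$, with $\mathcal B=\operatorname{span}\{K_x:x\in\Xi\}$.

1. For $\lambda\in\Lambda$, machine $j$ computes $f_{j,\lambda}=\arg\min_{f\in\mathcal H_K}\{\|f-y\|_{D_j}^2+\lambda\|f\|_K^2\}$.
2. It transmits $f^{loc}_{j,\lambda}=\arg\min_{f\in\mathcal B}\{\|f-f_{j,\lambda}\|_{D_j}^2+\mu\|f\|_K^2\}$.
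3. The global machine broadcasts $F_\lambda=\sum_jw_jf^{loc}_{j,\lambda}$.
4. With $\mathcal E_j(\lambda)=\|\pi_MF_\lambda-y\|^2_{D_j'}$, machine $j$ selects $\hat\lambda_j\in\Lambda$ such that
$$\mathcal E_j(\hat\lambda_j)\le\min_{\lambda\in\Lambda}\mathcal E_j(\lambda)+\Delta/n_j.\tag{2}$$
5. The output is
$$\bar f=\sum_{j=1}^mw_j\,\pi_MF_{\hat\lambda_j}.\tag{3}$$

For $\Delta=0$ this is the algorithm analyzed by Wang et al. (2023), with each local data set split in half. We allow any fixed $\Delta\ge0$ and any measurable choice in (2). The lower bound thus also covers rules that resolve near ties in favor of small parameters.

## 4. Theoretical Results

All samples are drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $L_Kf=\int f(x)K_x\,d\rho_X$, and let $L_{K,S}$ be its empirical version on a finite set $S$.

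### 4.1 Assumptions

The first three assumptions are those of Wang et al. (2023).

**Assumption 1.** $|y|\le M$ almost surely.

**Assumption 2.** $f_\rho=L_K^rh_\rho$ for some $h_\rho\in L^2_{\rho_X}$ and $1/2\le r\le1$.

**Assumption 3.** For some $0<s\le1$ and all $\lambda>0$, $\mathcal N(\lambda):=\operatorname{Tr}[L_K(L_K+\lambda)^{-1}]\le C_0\lambda^{-s}$.

The minimax rate under these assumptions is $N^{-2r/(2r+s)}$ (Caponnetto and De Vito, 2007). A lower bound for an individual problem needs some signal to shrink and some noise to mislead the validation.

**Assumption 4.** $\|f_\rho\|_\rho>0$, and $\sigma^2(x):=\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$ almost surely.

Put $\lambda_*=N^{-1/(2r+s)}$ and fix $q\in(0,1)$. The configuration of the algorithm satisfies:

- **(C1)** $\log^4N/\min_jn_j\le\mu\le\lambda_*$.
- **(C2)** $\|L_K-L_{K,\Xi}\|\le\mu/2$ in the operator norm on $\mathcal H_K$.
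- **(C3)** $\Lambda\subset(0,1]$, $|\Lambda|\le N^2$, and $\Lambda$ meets $[\lambda,\lambda/q]$ for every $\lambda\in[\lambda_*,q]$.

The hypotheses of Wang et al. imply (C1) and (C2). In particular, (C2) is what their quadrature condition gives for uniform $\rho_X$. Condition (C3) holds for the geometric grid that they suggest.

### 4.2 The order of the generalization error

Define two effective numbers of machines,

$$m_-=\sum_{i,j}\min\{w_i,w_j\},\qquad m_+=\Big(\sum_j\sqrt{w_j}\Big)^2.\tag{4}$$

Both equal $m$ for equal sizes. If $w_1\ge w_2\ge\cdots$, then $m_-=\sum_k(2k-1)w_k$. Together with the Cauchy–Schwarz inequality, this gives

$$m_-\le m_+\le\min\{m,\ (1+\log m)\,m_-\}.\tag{5}$$

**Theorem 1.** *Let Assumptions 1–4 hold. There are $c,C,N_0>0$, depending only on $K,\rho,M,r,s,q,\Delta$, such that for every $N\ge N_0$ and every configuration satisfying (C1)–(C3),*

$$
c\,\frac{m_-}{N}-CN^{-\frac{2r}{2r+s}}\ \le\ E\|\bar f-f_\rho\|_\rho^2\ \le\ C\,\frac{m_+}{N}+CN^{-\frac{2r}{2r+s}}.\tag{6}
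$$

*If $f_\rho\in L_K(L^2_{\rho_X})$, the lower bound holds with $m_+$ in place of $m_-$.*

When $\max_jn_j/\min_jn_j$ is bounded, $m_-$ and $m_+$ both have order $m$. This immediately answers Problem 1.

**Corollary 2.** *In the setting of Theorem 1, let $N\to\infty$ with $\max_jn_j/\min_jn_j$ bounded. Then*

$$E\|\bar f-f_\rho\|^2_\rho=O\big(N^{-\frac{2r}{2r+s}}\big)\quad\Longleftrightarrow\quad m=O\big(N^{\frac{s}{2r+s}}\big).$$

*If $m/N^{s/(2r+s)}\to\infty$, then $E\|\bar f-f_\rho\|_\rho^2\asymp m/N$.*

Thus the second exponent in (1) cannot be raised for any nondegenerate problem. The first restriction, which is the stronger one when $2r-1<s$, is unnecessary. For $r>1/2$, condition (C1) leaves a polynomial range of $m$ above the threshold.

The next statement shows that the loss in that range comes from selecting locally. It also records what remains of the upper bound without Assumption 4.

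**Proposition 3.** *Let Assumptions 1–3 and (C1)–(C3) hold, and let $N$ be large. If $\tilde\lambda$ minimizes $\sum_jw_j\mathcal E_j(\lambda)$ over $\Lambda$, then*

$$E\|\pi_MF_{\tilde\lambda}-f_\rho\|_\rho^2\le CN^{-\frac{2r}{2r+s}}.$$

*Moreover, for $\Delta=0$, the upper bound in (6) holds with $m_+(1+\log|\Lambda|)$ in place of $m_+$.*

Transmitting the $|\Lambda|$ validation errors can therefore improve on AdaDKRR by a factor as large as $N^{(2r-1)/(2r+s)}\log^{-4}N$.

### 4.3 The exact constant

Suppose that $f_\rho=L_Kh$, with $h$ chosen orthogonal to the null space of $L_K$ in $L^2_{\rho_X}$. Put $\phi=h/\|h\|_\rho$.

**Theorem 4.** *Let Assumptions 1–4 hold, with $f_\rho=L_Kh$ and $\sigma^2(x)\equiv\sigma^2$. Let $\Delta=0$ and $n_1=\dots=n_m=n$. Consider configurations satisfying (C1)–(C3) with $N\to\infty$, $q=q_N\to1$ and $m\mu^s\to\infty$. Then*

$$
E\Big\|\sqrt n\,(f_\rho-\bar f)-\frac{\sigma}{\sqrt{2\pi}}\,\phi\Big\|_\rho^2\to0,
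\qquad\text{and hence}\qquad
E\|\bar f-f_\rho\|_\rho^2\sim\frac{\sigma^2}{2\pi}\,\frac mN.\tag{7}
$$

For $\mu=\lambda_*$, the condition $m\mu^s\to\infty$ says exactly that $m$ is above the threshold of Corollary 2. The limit in (7) is a deterministic function, so the error is asymptotically pure bias.

## 5. Examples

Take $K(x,x')=1+\min\{x,x'\}$ with uniform inputs on $[0,1]$, so that $s=1/2$. Assume the hypotheses of Theorem 1.

**Example 1 (loss of the rate).** Let $r=1$, with $m\asymp N^\alpha$ equal machines. Condition (C1) allows every $\alpha<3/5$, and pooled validation has error $O(N^{-4/5})$ throughout. AdaDKRR attains this rate only for $\alpha\le1/5$. For larger $\alpha$ its error has order $N^{\alpha-1}$, so almost half of the exponent can be lost.

**Example 2 (a larger admissible range).** Let $r=3/5$. Restriction (1) permits fewer than $N^{7/34}$ machines. The true threshold is $N^{10/34}$.

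**Example 3 (unequal machines).** Let $r=1$. Take $N^{1/3}$ machines of size $N^{1/2}$ and one machine holding the remaining data. Then $m_+\asymp N^{1/6}$ and the error is $O(N^{-4/5})$. Dividing the same data equally among the same number of machines raises the error to order $N^{-2/3}$.

## 6. Conclusion

Averaging local hold-out selections leaves a bias whose size is set by the local validation samples. We determined its order for every nondegenerate problem with comparable machines, and its exact constant for smooth targets. The restriction $m=O(N^{s/(2r+s)})$ is therefore a property of the algorithm. Our results concern the hold-out version covered by the theory of Wang et al. (2023). Their cross-validated version with local retraining is not treated here.

## Appendix: Proofs

We first collect tools and describe the candidates. We then study the selection made by one machine, and finally average over machines.

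### A.1 Notation and tools

Throughout, $N$ is large. Constants $c,C$, including those implicit in $\asymp$, depend only on the quantities listed in Theorem 1. We write $T$ for $L_K$ on $\mathcal H_K$ and $|\cdot|$ for the Euclidean norm, and set

$$\beta=\lambda_*^r,\qquad\eta=(\log N)^{-3/2},\qquad\|g\|_{[\mu]}^2=\|g\|_\rho^2+\mu\|g\|_K^2.$$

Both $N\beta^2=\lambda_*^{-s}$ and $\min_jn_j$ grow at least like a positive power of $N$. Fix $\bar\lambda\in\Lambda\cap[\lambda_*,\lambda_*/q]$.

Besides Hoeffding's inequality, we use four known results. In (T3) and (T4), $\zeta$ is a vector with independent centered coordinates bounded by $2M$.

**(T1)** (Rudi et al., 2015, Proposition 8.) Let $S$ consist of $n$ independent inputs, let $0<\mu\le\|T\|$, and put $\ell=\log(4\kappa^2/(\mu\delta))$. With probability at least $1-2\delta$,
$$\|(T+\mu)^{-1/2}(L_{K,S}-T)(T+\mu)^{-1/2}\|\le C\Big(\frac{\ell}{n\mu}+\sqrt{\frac{\ell}{n\mu}}\Big).$$

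**(T2)** (Bernstein's inequality.) The average of $n$ i.i.d. variables in $[0,B]$ with mean $p$ lies in $[p/2-CBx/n,\ 2p+CBx/n]$ with probability at least $1-2e^{-x}$.

**(T3)** (Talagrand's convex concentration inequality; Boucheron et al., 2013, Chapter 7.) If $\varphi\ge0$ is convex and $L$-Lipschitz, then for $x\ge1$,
$$\mathbb P\big(|\varphi(\zeta)-(E\varphi(\zeta)^2)^{1/2}|>CL\sqrt x\big)\le4e^{-x}.$$
In particular, $(E|\sum_i\zeta_iz_i|^8)^{1/8}\le C(\sum_i|z_i|^2)^{1/2}$ for fixed vectors $z_i$.

**(T4)** (Dudley's inequality; Vershynin, 2018, Section 8.1.) If a finite set $U$ of vectors of norm at most $R$ has covering numbers $\mathcal C(\epsilon)$, then
$$\big(E\max_{u\in U}|\langle\zeta,u\rangle|^8\big)^{1/8}\le C\int_0^R\sqrt{1+\log\mathcal C(\epsilon)}\,d\epsilon.$$
The right side is at most $CR$ if $\mathcal C(\epsilon)\le1+R^2/\epsilon^2$.

An event is called *likely* if its complement has probability $O(N^{-5})$. Each union bound below involves $O(N^5)$ events, and we give each of them failure probability $O(N^{-10})$. Since $|\pi_MF_\lambda-f_\rho|\le2M$, the complement of a likely event contributes negligibly to our error bounds.

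Let $(\gamma_k,\varphi_k)$ be the eigenpairs of $T$ with $\gamma_k>0$, orthonormal in $\mathcal H_K$. By Assumption 2 we may identify $f_\rho$ with $\sum_kc_k\varphi_k$, where $\sum_k\gamma_k^{1-2r}c_k^2\le\|h_\rho\|_\rho^2$. Define $b_0=0$ and

$$b_\lambda=\lambda(T+\lambda)^{-1}f_\rho,\qquad a(\lambda)=\|b_\lambda\|_\rho,\qquad\omega(\lambda)=\sqrt\lambda\,\|(T+\lambda)^{-1/2}f_\rho\|_K.$$

**Lemma 5.**

1. *The function $a$ is continuous, $a(\lambda)/\lambda$ is nonincreasing, and $a(\lambda)\le C\lambda^r$. If $f_\rho\ne0$, then $a$ is strictly increasing.*
2. *The product $\langle b_\lambda,b_{\lambda'}\rangle_\rho$ is nonnegative and nondecreasing in each argument.*
3. *The function $\omega$ is nondecreasing and tends to $0$ as $\lambda\to0$. Moreover, $\|b_\lambda\|_K\le\omega(\lambda)\le C\lambda^{r-1/2}$.*
4. *For every $\lambda$, $\|b_\lambda\|_{[\mu]}\le C(a(\lambda)+\beta)$.*

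*Proof.* We have
$$\langle b_\lambda,b_{\lambda'}\rangle_\rho=\sum_k\gamma_kc_k^2\frac{\lambda}{\gamma_k+\lambda}\frac{\lambda'}{\gamma_k+\lambda'},\qquad\omega(\lambda)^2=\sum_kc_k^2\frac{\lambda}{\gamma_k+\lambda}.$$
Parts 1–3 follow, using $\lambda\gamma^{2r-1}/(\gamma+\lambda)\le\lambda^{2r-1}$ and $a(\lambda)^2+\lambda\|b_\lambda\|_K^2=\lambda\omega(\lambda)^2$. Splitting the spectrum at $\mu$ gives $\mu\|b_\lambda\|_K^2\le a(\lambda)^2+\mu^{2r}\|h_\rho\|_\rho^2$. Since $\mu^r\le\beta$, this proves part 4. ∎

### A.2 Operator representation of the candidates

Let $S_jg=n_j^{-1/2}(g(x))_{x\in D_j}\in\mathbb R^{n_j}$ and $T_j=S_j^*S_j$. Let $\Pi$ be the orthogonal projection of $\mathcal H_K$ onto $\mathcal B$. Put

$$G_j=(\Pi T_j\Pi+\mu)^{-1}\Pi,\qquad A_j=G_jT_j,\qquad\Psi_{j,\lambda}=S_jS_j^*(S_jS_j^*+\lambda)^{-1}.$$

If $\mathbf y_j$ is the vector of training outputs of machine $j$, the normal equations give
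$$f^{loc}_{j,\lambda}=A_jf_{j,\lambda}=n_j^{-1/2}G_jS_j^*\Psi_{j,\lambda}\mathbf y_j.$$

Let $\Psi_\lambda$ be the block diagonal matrix with blocks $\Psi_{j,\lambda}$. Define $H:\mathbb R^N\to\mathcal H_K$ by $Hz=\sum_jw_jn_j^{-1/2}G_jS_j^*z_j$. Write the vector of all training outputs as $\mathbf f+\varepsilon$, where $\mathbf f$ contains the values of $f_\rho$. Then $F_\lambda=H\Psi_\lambda(\mathbf f+\varepsilon)$, so

$$d_\lambda:=F_\lambda-f_\rho=\xi_\lambda-B_\lambda,\qquad\xi_\lambda:=H\Psi_\lambda\varepsilon,\qquad B_\lambda:=f_\rho-H\Psi_\lambda\mathbf f.\tag{8}$$

With $B_0=\sum_jw_j(I-A_j)f_\rho$ and $b_{j,\lambda}=\lambda(T_j+\lambda)^{-1}f_\rho$, the bias has two expressions:

$$B_\lambda=B_0+H(I-\Psi_\lambda)\mathbf f=\sum_jw_jb_{j,\lambda}+\sum_jw_j(I-A_j)(f_\rho-b_{j,\lambda}).\tag{9}$$

For the standard basis $(e_i)$ of $\mathbb R^N$, put
$$V_\lambda(x)=|\Psi_\lambda H^*K_x|^2=\sum_i(H\Psi_\lambda e_i)(x)^2.$$
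Let $v(\lambda)^2$ and $v_j(\lambda)^2$ be the means of $V_\lambda$ under $\rho_X$ and over $D_j'$, respectively.

**Lemma 6.** *Under Assumptions 1–3 and (C1)–(C3), there is a likely event $\Omega_1$, determined by the inputs, on which the following hold for all $j$, $\lambda\in\Lambda$, $S\in\{D_j,D_j'\}$, $g\in\mathcal H_K$ and $z\in\mathbb R^N$:*

$$\big|\|g\|_S^2-\|g\|_\rho^2\big|\le C\eta\|g\|_{[\mu]}^2,\qquad\|Hz\|_{[\mu]}\le\sqrt{2/N}\,|z|,\tag{10}$$

$$\|B_\lambda-b_\lambda\|_{[\mu]}\le C(\eta a(\lambda)+\beta),\qquad\|B_\lambda\|_K\le C\omega(\max\{\lambda,\mu\}),\tag{11}$$

$$\|B_0\|_{[\mu]}\le C\beta,\qquad|(I-\Psi_\lambda)\mathbf f|\le C\sqrt N(a(\lambda)+\beta),\tag{12}$$

$$v_j(\lambda)+\beta\asymp v(\lambda)+\beta,\qquad v(\lambda)^2\le C\mu^{-s}/N,\qquad v(\lambda)\le C\beta\ \text{ if }\lambda\ge\lambda_*.\tag{13}$$

*Proof. Step 1: norms.* The first part of (10) is likely by (T1) and (C1). It implies $\|g\|_S\le\sqrt2\|g\|_{[\mu]}$ and
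$$\tfrac12(T+\lambda)\preceq T_j+\lambda\preceq2(T+\lambda)\qquad(\lambda\ge\mu).$$

For $g=G_jS_j^*z_j$, the definition of $G_j$ gives
$$\|(T_j+\mu)^{1/2}g\|_K^2=\langle g,S_j^*z_j\rangle_K\le\|(T_j+\mu)^{1/2}g\|_K\,\langle z_j,\Psi_{j,\mu}z_j\rangle^{1/2}.$$
Therefore
$$\|G_jS_j^*z_j\|^2_{[\mu]}\le2\langle z_j,\Psi_{j,\mu}z_j\rangle\le2|z_j|^2.\tag{14}$$
The second part of (10) follows from the Cauchy–Schwarz inequality and $\sum_jw_j^2/n_j=1/N$.

*Step 2: local approximation.* We claim that
$$\|(I-A_j)g\|_{[\mu]}\le C\mu\|(T_j+\mu)^{-1/2}g\|_K.\tag{15}$$

For the inner product $\langle\cdot,(T_j+\mu)\cdot\rangle_K$, the function $A_jg$ is the projection of $g-\mu(T_j+\mu)^{-1}g$ onto $\mathcal B$. Hence, with $g^\perp=(I-\Pi)g$,
$$\|(I-A_j)g\|_{[\mu]}\le C\|g^\perp\|_{[\mu]}+C\mu\|(T_j+\mu)^{-1/2}g\|_K.$$
Since $g^\perp$ vanishes on $\Xi$, (C2) gives $\|g^\perp\|_\rho^2\le\frac\mu2\|g^\perp\|_K^2$. Thus
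$$\|g^\perp\|_{[\mu]}^2\le\tfrac32\mu\langle g^\perp,g\rangle_K\le\tfrac32\mu\|g^\perp\|_{[\mu]}\|(T+\mu)^{-1/2}g\|_K,$$
which proves (15).

Apply (15) to $f_\rho$ and to $f_\rho-b_{j,\lambda}=T_j(T_j+\lambda)^{-1}f_\rho$. It shows that $B_0$ and the last sum in (9) have $[\mu]$-norm at most $C\sqrt\mu\,\omega(\mu)\le C\beta$. Their $K$-norms are therefore at most $C\omega(\mu)$.

*Step 3: bias.* Note that $|(I-\Psi_\lambda)\mathbf f|^2=\sum_jn_j\|b_{j,\lambda}\|^2_{D_j}$.

For $\lambda\ge\mu$, the identity $b_{j,\lambda}-b_\lambda=(T_j+\lambda)^{-1}(T-T_j)b_\lambda$, together with Step 1 and Lemma 5, gives
$$\|b_{j,\lambda}-b_\lambda\|_{[\mu]}\le C\eta\|b_\lambda\|_{[\mu]}\le C\eta(a(\lambda)+\beta).$$
Also $\|b_{j,\lambda}\|_K\le\sqrt2\,\omega(\lambda)$. The second expression in (9) now gives (11), and (12) follows as well.

For $\lambda<\mu$, monotonicity gives
$$\|b_{j,\lambda}\|_{D_j}\le\|b_{j,\mu}\|_{D_j}\le\sqrt{2\mu}\,\omega(\mu),$$
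which proves (12). The first expression in (9) then gives $\|B_\lambda\|_{[\mu]}\le C\sqrt\mu\,\omega(\mu)$. Since $\|b_\lambda\|_{[\mu]}\le\|b_\mu\|_{[\mu]}=\sqrt\mu\,\omega(\mu)$, we obtain (11).

*Step 4: variance.* By (14),
$$v(\lambda)^2\le\frac2N\sum_jw_j\operatorname{Tr}(\Psi_{j,\mu}\Psi_{j,\lambda}^2).$$
For $\nu\in\{\mu,\lambda_*\}$ we have
$$\sum_jw_j\operatorname{Tr}\Psi_{j,\nu}\le2\sum_jw_j\operatorname{Tr}[T_j(T+\nu)^{-1}].$$
The last sum is an average of $N$ i.i.d. variables in $[0,\kappa^2/\nu]$ with mean $\mathcal N(\nu)$. By (T2), it is at most $C\nu^{-s}$ on a likely event. This proves the last two claims in (13).

Finally, the bound on $H$, which involves only the training inputs, gives $V_\lambda\le2\kappa^2/(N\mu)$. Apply (T2) to the validation inputs, conditionally on the training inputs. The additive term is $C\log N/(n_jN\mu)\le\beta^2$, which proves the first claim. ∎

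From now on Assumption 4 is in force. Put $\tau=M-\sqrt{M^2-\sigma_0^2}>0$. Since $f_\rho(x)^2+\sigma^2(x)\le M^2$, we have $|f_\rho|\le M-\tau$ almost surely. By Lemma 5 and (11), we can fix a constant $\lambda_0>0$ such that, on $\Omega_1$,

$$\|B_\lambda\|_\infty\le\tau/2\quad\text{and}\quad2M\|b_\lambda\|_\infty\le\sigma_0^2\qquad(\lambda\in\Lambda,\ \lambda\le\lambda_0).\tag{16}$$

Define
$$\Phi(\lambda)=a(\lambda)+v(\lambda)+\beta.$$
This depends only on the training inputs, and $\Phi(\bar\lambda)\le C\beta$ on $\Omega_1$.

**Lemma 7.** *There is a likely event $\Omega_2\subset\Omega_1$, not involving the validation outputs, with the following properties. Let $\|\cdot\|_*$ be $\|\cdot\|_\rho$ or any $\|\cdot\|_{D_j'}$. For all $\lambda\in\Lambda$ and $\theta\in\Lambda\cup\{0\}$,*

$$\|d_\lambda+b_\theta\|_*+\beta\asymp\|B_\lambda-b_\theta\|_*+v(\lambda)+\beta,\tag{17}$$

$$\|d_\lambda\|_*+\beta\asymp\Phi(\lambda),\qquad\|d_\lambda+b_\lambda\|_*\le C(\eta a(\lambda)+v(\lambda)+\beta).\tag{18}$$

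*At every validation input, $|\xi_\lambda|\le\tau/2$. If $\lambda\le\lambda_0$, then $\pi_MF_\lambda=F_\lambda$ at every validation input, and $\|\pi_MF_\lambda-F_\lambda\|_\rho\le\beta$.*

*Proof.* Condition on inputs in $\Omega_1$. Then
$$E\|d_\lambda+b_\theta\|_*^2=\|B_\lambda-b_\theta\|_*^2+\sum_i\sigma^2(x_i)\|H\Psi_\lambda e_i\|_*^2.$$
By Assumptions 1 and 4, the sum has the order of $v(\lambda)^2$ or $v_j(\lambda)^2$, according to the norm. By (10), the map $\varepsilon\mapsto\|d_\lambda+b_\theta\|_*$ is convex and $2N^{-1/2}$-Lipschitz. On a likely event, (T3) places all these norms within $C\sqrt{\log N/N}\le\beta$ of their root mean squares. With (13), this proves (17).

Lemma 5, (10) and (11) give
$$\|B_\lambda\|_*+\beta\asymp\|b_\lambda\|_*+\beta\asymp a(\lambda)+\beta.\tag{19}$$
Taking $\theta=0$ and $\theta=\lambda$ in (17) proves (18).

For each $x$, Hoeffding's inequality and $V_\lambda\le2\kappa^2/(N\mu)$ give
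$$\mathbb P(|\xi_\lambda(x)|>t)\le2\exp(-ct^2\log^4N).$$
A union bound handles the validation inputs. Integrating in $t$ and $x$ and applying Markov's inequality shows that $\|(|\xi_\lambda|-\tau/2)_+\|_\rho\le\beta$ for all $\lambda$ on a likely event. For $\lambda\le\lambda_0$, (16) gives $|\pi_MF_\lambda-F_\lambda|\le(|\xi_\lambda|-\tau/2)_+$, and the remaining claims follow. ∎

### A.3 The selection made by one machine

Fix $j$. In this subsection write
$$n=n_j,\qquad D'=D_j',\qquad t=\beta+n^{-1/2}.$$

For $\theta\in\Lambda\cup\{0\}$ with $\theta\le\lambda_0$, define a law $\mathbb P_\theta$ by changing only the outputs in $D'$. Their new conditional density with respect to $\rho(\cdot\mid x)$ is

$$1-\frac{b_\theta(x)(y-f_\rho(x))}{\sigma^2(x)}.\tag{20}$$

By (16) this is a probability density. Its mean is $f_\rho(x)-b_\theta(x)$, and $\mathbb P_0=\mathbb P$.

Put $\varepsilon'=y-f_\rho+b_\theta$ on $D'$. Under $\mathbb P_\theta$, given the inputs, the coordinates of $\varepsilon'$ are independent, centered, bounded by $2M$, and independent of $\varepsilon$. On $\Omega_2$, for $\lambda\le\lambda_0$,

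$$\mathcal E_j(\lambda)=\|d_\lambda+b_\theta\|_{D'}^2-2\langle\varepsilon',d_\lambda\rangle_{D'}+\text{a term independent of }\lambda.\tag{21}$$

The following maximal inequality has no dependence on $|\Lambda|$.

**Lemma 8.** *Let*
$$Z=\max_{\lambda\in\Lambda}\frac{|\langle\varepsilon',d_\lambda\rangle_{D'}|}{t^{1/2}(\Phi(\lambda)+t)^{3/2}}.$$
*Then $E_\theta[Z^8\mathbf 1_{\Omega_1}]\le C$, uniformly in $j$ and $\theta$.*

*Proof.* Condition on inputs in $\Omega_1$. Let $u_\lambda=\Psi_\lambda z$ or $u_\lambda=(I-\Psi_\lambda)z$, for a fixed $z$. In a common eigenbasis of the matrices $\Psi_\lambda$, each coordinate of $u_\lambda$ has constant sign, and the moduli are all monotone in $\lambda$ in the same direction. Hence
$$|u_\lambda-u_{\lambda'}|^2\le\big||u_\lambda|^2-|u_{\lambda'}|^2\big|.\tag{22}$$
Any subfamily with norms at most $R$ therefore has covering numbers at most $1+R^2/\epsilon^2$.

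Fix $R\ge t$ such that $\Lambda_R=\{\lambda\in\Lambda:\Phi(\lambda)\le R\}$ is nonempty.

For the bias, (9), (10), (12) and (22) show that $\{B_\lambda:\lambda\in\Lambda_R\}$ has radius at most $CR$ in $\|\cdot\|_{D'}$, with covering numbers at most $1+CR^2/\epsilon^2$. Applying (T4) to $\varepsilon'$ gives
$$\big(E_\theta\max_{\Lambda_R}|\langle\varepsilon',B_\lambda\rangle_{D'}|^8\big)^{1/8}\le CR/\sqrt n.$$

For the noise, we exchange the roles of the two samples:
$$\langle\varepsilon',\xi_\lambda\rangle_{D'}=\langle\varepsilon,\Psi_\lambda z\rangle,\qquad z=\frac1n\sum_{i=1}^n\varepsilon_i'H^*K_{x_i'},$$
where the $x_i'$ are the inputs of $D'$. Let $\lambda_1=\min\Lambda_R$. Apply (T4) and (22) to $\varepsilon$ with $\varepsilon'$ fixed, and then (T3) to $\varepsilon'$. This gives

$$\big(E_\theta\max_{\Lambda_R}|\langle\varepsilon',\xi_\lambda\rangle_{D'}|^8\big)^{1/8}\le C\big(E_\theta|\Psi_{\lambda_1}z|^8\big)^{1/8}\le Cv_j(\lambda_1)/\sqrt n.\tag{23}$$

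By (13), the right side is at most $CR/\sqrt n$.

Now split $\Lambda$ into the sets on which $2^kt<\Phi(\lambda)+t\le2^{k+1}t$, for $k\ge0$. Since $nt^2\ge1$,
$$E_\theta Z^8\le C\sum_{k\ge0}\Big(\frac{2^{k+1}t/\sqrt n}{2^{3k/2}t^2}\Big)^8\le C.\qquad∎$$

**Proposition 9.** *There is a likely event $\Omega\subset\Omega_2$ on which $\hat\lambda_j\le\lambda_0$ for every $j$. Moreover,*
$$E[\Phi(\hat\lambda_j)^4\mathbf 1_\Omega]\le C(\beta+n_j^{-1/2})^4.$$

*Proof.* Take $\theta=0$. By Hoeffding's inequality, on a likely event $\Omega\subset\Omega_2$,
$$|\langle\varepsilon',\pi_MF_\lambda-f_\rho\rangle_{D_j'}|\le C\sqrt{\log N/n_j}=o(1)$$
for all $j$ and $\lambda$.

At the validation inputs, (11) and Lemma 7 give $|d_\lambda|\le C$. There we have
$$|\pi_MF_\lambda-f_\rho|\ge\min\{|d_\lambda|,\tau\}\ge c|d_\lambda|.$$
If $\lambda>\lambda_0$, then (18) yields $\|\pi_MF_\lambda-f_\rho\|_{D'}\ge c\,a(\lambda_0)$, a positive constant. For $\bar\lambda$ the same norm is $O(\beta)$. Thus no $\lambda>\lambda_0$ satisfies (2).

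We may therefore use (21) to compare $\hat\lambda_j$ with $\bar\lambda$:
$$\|d_{\hat\lambda_j}\|_{D'}^2\le\|d_{\bar\lambda}\|_{D'}^2+2\langle\varepsilon',d_{\hat\lambda_j}-d_{\bar\lambda}\rangle_{D'}+\Delta t^2.$$
Put $X=1+\Phi(\hat\lambda_j)/t$. By (18) and the definition of $Z$, this implies $X^2\le C(1+Z)X^{3/2}$. Hence $X\le C(1+Z)^2$, and Lemma 8 finishes the proof. ∎

Define $\vartheta_j$ by
$$a(\vartheta_j)=n_j^{-1/2}.$$
These numbers exist for large $N$ by Lemma 5, and $\max_j\vartheta_j\to0$. The next proposition says that a machine over-regularizes with constant probability.

**Proposition 10.** *If $n_j^{-1/2}\ge\beta$, then $\mathbb P(\hat\lambda_j>\vartheta_j)\ge c$.*

*Proof.* Here $t\le2n^{-1/2}$. Let $A\ge1$ be a large constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on $A$, and $N$ is large in terms of $A$.

Since $a(\lambda_*)\le C\beta\le At$ and $t\to0$, Lemma 5 and (C3) provide $\theta\in\Lambda$ with
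$$\lambda_*\le\theta\le\lambda_0,\qquad At\le a(\theta)\le At/q.$$

Work under $\mathbb P_\theta$, on $\Omega_2$. By (13) and (18), as soon as $\eta A\le1$,
$$\|d_\theta+b_\theta\|_{D'}\le Ct,\qquad\Phi(\theta)\le CAt.$$

Let $\lambda\in\Lambda$ with $\lambda\le\vartheta_j$, and put $X=A+\Phi(\lambda)/t$. We have $\Phi(\lambda)\le v(\lambda)+t$. By (19), $\|B_\lambda\|_{D'}\le Ct$ and $\|b_\theta\|_{D'}\ge cAt-t$. Thus (17) gives $\|d_\lambda+b_\theta\|_{D'}\ge cXt$ once $A$ is large. Substituting in (21), we find

$$\mathcal E_j(\lambda)-\mathcal E_j(\theta)\ge t^2\big(cX^2-C(1+Z)X^{3/2}\big).\tag{24}$$

The event $\Omega_2$ has the same probability under $\mathbb P_\theta$ as under $\mathbb P$. By Lemma 8 there is $z_0$, independent of $A$, such that the event $\mathcal A=\Omega_2\cap\{Z\le z_0\}$ has $\mathbb P_\theta(\mathcal A)\ge1/2$.

Since $X\ge A$, we can fix $A$ so that, on $\mathcal A$, the right side of (24) exceeds $\Delta t^2\ge\Delta/n$ for every such $\lambda$. On $\mathcal A$, rule (2) then forces $\hat\lambda_j>\vartheta_j$.

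Finally, by the Cauchy–Schwarz inequality and (20),
$$\frac14\le\mathbb P(\mathcal A)\,E\Big(\frac{d\mathbb P_\theta}{d\mathbb P}\Big)^2=\mathbb P(\mathcal A)\Big(1+\int\frac{b_\theta(x)^2}{\sigma^2(x)}\,d\rho_X\Big)^n\le\mathbb P(\mathcal A)\exp\Big(\frac{4A^2}{q^2\sigma_0^2}\Big).\qquad∎$$

### A.4 Proofs of Theorem 1 and Proposition 3

*Proof of Theorem 1.* Note that $\sum_jw_jn_j^{-1/2}=\sqrt{m_+/N}$.

*Upper bound.* Truncation does not increase the distance to $f_\rho$. By (18) and Proposition 9,
$$\big(E\|\pi_MF_{\hat\lambda_j}-f_\rho\|_\rho^2\big)^{1/2}\le C(\beta+n_j^{-1/2}).$$
Minkowski's inequality applied to (3) gives the upper bound in (6).

*Lower bound.* Consider the deterministic function $u=\sum_jw_jb_{\vartheta_j}$. By part 2 of Lemma 5,

$$\|u\|_\rho^2\ge\sum_{i,j}w_iw_j\min\{n_i^{-1},n_j^{-1}\}=m_-/N.\tag{25}$$

Put $u_0=u/\|u\|_\rho$. By (10) and Hoeffding's inequality, it is likely that $|\langle u_0,\xi_\lambda\rangle_\rho|\le\beta$ for all $\lambda\in\Lambda$. We include this requirement in $\Omega$. Decompose
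$$f_\rho-\pi_MF_\lambda=b_\lambda+(B_\lambda-b_\lambda)-\xi_\lambda+(F_\lambda-\pi_MF_\lambda).$$
Since $\hat\lambda_j\le\lambda_0$ on $\Omega$, (11) and Lemma 7 give

$$\langle u_0,f_\rho-\pi_MF_{\hat\lambda_j}\rangle_\rho\ge\langle u_0,b_{\hat\lambda_j}\rangle_\rho-C\eta\,a(\hat\lambda_j)-C\beta\qquad\text{on }\Omega.\tag{26}$$

The function $\lambda\mapsto\langle u_0,b_\lambda\rangle_\rho$ is nonnegative and nondecreasing. Hence, for every $j$,
$$E[\langle u_0,b_{\hat\lambda_j}\rangle_\rho\mathbf 1_\Omega]\ge c\big(\langle u_0,b_{\vartheta_j}\rangle_\rho-\beta\big).$$
If $n_j^{-1/2}\ge\beta$, this follows from Proposition 10. Otherwise the right side is negative.

Take expectations in (26), sum with weights $w_j$, and bound $a(\hat\lambda_j)$ by Proposition 9. We obtain
$$E\|\bar f-f_\rho\|_\rho\ge E\langle u_0,f_\rho-\bar f\rangle_\rho\ge c\|u\|_\rho-C\eta\sqrt{m_+/N}-C\beta.$$
By (5) and (25), the middle term is at most $C\eta\sqrt{1+\log N}\,\|u\|_\rho=o(\|u\|_\rho)$. Therefore
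$$\|u\|_\rho^2\le C\big(E\|\bar f-f_\rho\|_\rho^2+\beta^2\big),$$
and (25) gives the lower bound in (6).

Suppose finally that $f_\rho=L_Kh$, with $h$ and $\phi$ as in Section 4.3. Then $b_\lambda/\lambda=L_K(L_K+\lambda)^{-1}h\to h$ in $L^2_{\rho_X}$, so

$$\|b_\lambda/a(\lambda)-\phi\|_\rho\to0\qquad(\lambda\to0).\tag{27}$$

Since $\max_j\vartheta_j\to0$, it follows that $\|u\|_\rho=(1+o(1))\sqrt{m_+/N}$. This proves the last assertion. ∎

*Proof of Proposition 3.* Lemma 6 does not use Assumption 4. For inputs in $\Omega_1$, the conditional mean of $\|d_{\bar\lambda}\|_\rho^2$ is at most $\|B_{\bar\lambda}\|_\rho^2+M^2v(\bar\lambda)^2\le C\beta^2$. Hence $E\|\pi_MF_{\bar\lambda}-f_\rho\|_\rho^2\le C\beta^2$.

By Theorem 7.1 of Györfi et al. (2002), hold-out on $n$ independent samples, among $|\Lambda|$ candidates bounded by $M$, has mean squared error at most twice that of the best candidate plus $70M^2(1+\log|\Lambda|)/n$. Taking $n=N$ proves the first claim. Taking $n=n_j$ and applying Minkowski's inequality proves the second. ∎

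### A.5 Proof of Theorem 4

Eventually (C3) holds with $q=1/2$, so the preceding constants are uniform along the sequence. Since $\beta^2\le\mu^{-s}/N=o(1/n)$, (13) gives

$$\beta+\max_{\lambda,j}\{v(\lambda)+v_j(\lambda)\}=o(n^{-1/2})\qquad\text{on }\Omega_1.\tag{28}$$

Fix $j$ and use the notation of Section A.3 with $\theta=0$. Put
$$\phi_N=\sqrt n\,b_{\vartheta_j},\qquad\alpha_\lambda=\sqrt n\,a(\lambda),\qquad W_j=-\sqrt n\,\langle\varepsilon',\phi\rangle_{D'}.$$
By (27), $\phi_N\to\phi$ in $L^2_{\rho_X}$. By Lemma 5, $\|\phi_N\|_{[\mu]}\le C$, so $\|\phi_N\|_{D'}\to1$ on $\Omega_1$. The variables $W_1,\dots,W_m$ are i.i.d. with mean zero and variance $\sigma^2$, and they converge in law to $N(0,\sigma^2)$.

*Step 1: the validation criterion.* Fix $A>0$ and consider the grid points with $\alpha_\lambda\le A$. They tend to zero uniformly. Put $g_\lambda=B_\lambda-a(\lambda)\phi_N$.

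By (11), (27) and Lemma 5, uniformly over these points on $\Omega_1$,
$$\|g_\lambda\|_\rho=o(n^{-1/2}),\qquad\|g_\lambda\|_{[\mu]}=O(n^{-1/2}).$$
Thus (10) gives $\|g_\lambda\|_{D'}=o(n^{-1/2})$.

As in Lemma 8, the functions $\sqrt nB_\lambda$ have covering numbers at most $C_A(1+1/\epsilon)^2$ in $\|\cdot\|_{D'}$. The functions $\alpha_\lambda\phi_N$ lie on a bounded segment. Hence the family $\{\sqrt n\,g_\lambda\}$ has covering numbers at most $C_A(1+1/\epsilon)^3$ and radius $o(1)$. By (T4),
$$\max_{\alpha_\lambda\le A}|\langle\varepsilon',g_\lambda\rangle_{D'}|=o_P(1/n).$$

The same estimate holds for $\xi_\lambda$ by (23) and (28). Also $\sqrt n\langle\varepsilon',\phi_N-\phi\rangle_{D'}\to0$ in mean square. By (11), (18) and (28), $\|d_\lambda+a(\lambda)\phi_N\|_{D'}=o(n^{-1/2})$ uniformly on $\Omega_2$. Since $d_\lambda=\xi_\lambda-g_\lambda-a(\lambda)\phi_N$, we conclude that

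$$\max_{\alpha_\lambda\le A}\Big|n\big(\|d_\lambda\|_{D'}^2-2\langle\varepsilon',d_\lambda\rangle_{D'}\big)-\big(\alpha_\lambda^2-2\alpha_\lambda W_j\big)\Big|\to0\quad\text{in probability}.\tag{29}$$

*Step 2: the selected parameter.* Because $q_N\to1$ and $\sqrt n\,a(\bar\lambda)\to0$, Lemma 5 and (C3) show that the values $\alpha_\lambda$ become dense in every bounded interval of $[0,\infty)$. The variables $W_j$ are tight, and so are the $\alpha_{\hat\lambda_j}$, by Proposition 9. For $\alpha\ge0$,
$$\alpha^2-2\alpha W\ge-W_+^2+(\alpha-W_+)^2,$$
with equality at $\alpha=W_+$. Therefore (21) and (29) imply that $\alpha_{\hat\lambda_j}-(W_j)_+\to0$ in probability.

By Lemma 7, (27) and (28), it follows that
$$U_j:=\big\|\sqrt n\,(f_\rho-\pi_MF_{\hat\lambda_j})-(W_j)_+\,\phi\big\|_\rho\to0\quad\text{in probability}.$$

*Step 3: averaging.* Proposition 9 and (18) bound the fourth moment of $\sqrt n\|f_\rho-\pi_MF_{\hat\lambda_j}\|_\rho$. The variables $W_j^2$ are uniformly integrable, because $W_j$ converges in law and has the same second moment as its limit. Hence $EU_j^2\to0$. All the estimates are uniform in $j$, so Minkowski's inequality gives

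$$E\Big\|\sqrt n\,(f_\rho-\bar f)-\frac1m\sum_{j=1}^m(W_j)_+\,\phi\Big\|_\rho^2\to0.$$

The scalar average has variance at most $\sigma^2/m\to0$, and its mean tends to $\sigma/\sqrt{2\pi}$. This proves (7). ∎
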